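\documentclass[12pt]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\SW}{S\mathcal{W}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Dimension thresholds for the separation of time scales]{Dimension thresholds for the separation of time scales in Schur stable autoregressive processes}
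\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wasserstein distance between a Schur stable autoregressive process and its stationary law $\mu$ is at least the distance of their means. Barrera, da Costa and H\"ogele asked when the remainder is of higher order, a phenomenon they call separation of time scales. We show that this is governed by the dimension of $\mu$. For an invertible matrix $Q$ in dimension $d\geq2$, and any non-degenerate noise with a finite moment of order greater than $r$, the remainder in the Sliced Wasserstein-$r$ distance is exponentially smaller than $\|Q^t\|$ if and only if $\dim\mu>1$. In the Wasserstein-$r$ distance the remainder is $o(\|Q^t\|)$ if and only if the projection of $\mu$ to the dominant eigenspaces has full dimension and the projected noise has no resonance of Pisot type. This second criterion assumes that the dominant eigenvalues are semisimple, and that the zeros of the characteristic function of the noise lie in countably many hyperplanes avoiding the origin. The latter holds for $\mathsf{AR}$ and $\mathsf{ARMA}$ models whose innovations have an exponential moment. Without these two assumptions, the remainder is $o(\|Q^t\|)$ for every stable $\mathsf{AR}$ or $\mathsf{ARMA}$ model whose innovations have a finite $r$-th moment and are not purely atomic.
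\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Two examples explain the problem. Consider the scalar recursion
\begin{equation}\label{eq:scalar}
X_t(x)=qX_{t-1}(x)+\xi_t,\qquad X_0(x)=x,\qquad 0<|q|<1,
\end{equation}
with centered i.i.d.\ noise and limit in law $X_\infty$. The means of $X_t(x)$ and $X_\infty$ differ by $|q^tx|$. For Gaussian noise this accounts for almost the whole distance to equilibrium:
\[
\W_2(X_t(x),X_\infty)=|q^tx|+O(q^{2t}).
\]
For $q=\frac12$ and fair signs $\xi_t=\pm\frac12$ it does not:
\begin{equation}\label{eq:rademacher}
\W_2(X_t(x),X_\infty)=2^{-t}\sqrt{x^2+\tfrac13}.
\end{equation}
Both computations are taken from \cite{BCH}, and the first has a predecessor for Ornstein--Uhlenbeck processes in \cite{BH}. The central question of \cite{BCH}, labelled (Q1) in its latest version, is when the first behavior occurs. That paper obtains it for Gaussian and certain stable noises from a condition called ergodic interpolation, which requires $X_t(x)$ to be an affine image of $X_\infty$ in law. A finitely supported noise in \eqref{eq:scalar} never satisfies this condition.

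Yet discreteness is not what causes \eqref{eq:rademacher}. We shall see that the same signs with $q=\frac23$ give $\W_2(X_t(x),X_\infty)=|q^tx|+o(q^t)$. We shall also see that two independent copies of the process in \eqref{eq:rademacher} separate time scales in the Sliced Wasserstein distance, with an exponential gap, although neither coordinate does. The aim of this article is to find necessary and sufficient conditions which explain such examples, for the multivariate model with matrix $Q$ and stationary law $\mu$.

Subsection~\ref{ss:sliced} treats the Sliced Wasserstein distance of order $r$. Let $Q$ be invertible and $d\geq2$, and let the noise be non-degenerate with a moment of order greater than $r$. Theorem~\ref{th:sliced} states that there is an exponential gap if and only if $\dim\mu>1$. Nothing else is assumed about the noise or the Jordan form of $Q$. For $\dim\mu<1$ there is no separation at all. For $\dim\mu=1$ both separation without a gap and its failure occur.

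Subsection~\ref{ss:wass} treats the Wasserstein distance. Here the threshold is full dimension, and a second, arithmetic obstruction appears, which we call a resonance. It is the cause of \eqref{eq:rademacher}. Theorem~\ref{th:complete} shows, for invertible $Q$, that these are the only obstructions to separation in all linear observables at once. Theorem~\ref{th:wass} gives the corresponding criterion for $\W_r$ itself when the dominant eigenvalues are semisimple. In both theorems sufficiency is proved under a condition on the zeros of the characteristic function of the noise, and the remainder is controlled without a rate. Subsection~\ref{ss:scalar} applies these results to $\mathsf{AR}$ and $\mathsf{ARMA}$ models.

The proofs ask whether $X_t$, magnified to the scale $\|Q^t\|$, is nearly invariant under translations. For sums of independent variables this property was studied by Kerstan and Matthes \cite{KM}, and it is the triviality of the tail boundary of Connes and Woods \cite{CW}. Our entropy arguments follow ideas of Kaimanovich and Vershik \cite{KV} and Hochman \cite{Hoc}. The Pisot obstruction goes back to Erd\H{o}s \cite{Erd}, and the threshold $1$ is that of Marstrand's projection theorem, whose Fourier proof by Kaufman \cite{Kau} we adapt. The closest work on transport distances known to us, apart from \cite{BCH}, is by Aussedat \cite{Aus}. It compares a measure on the line with the average of two small shifts of it, and observes that the $\W_1$-distance is of lower order than the shift for all absolutely continuous measures and for some others. In our problem the law being perturbed changes with $t$ and may be finitely supported, so regularity of $\mu$ does not settle the matter, as \eqref{eq:rademacher} shows.

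\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $dv$ for the uniform probability on the unit sphere. The symbols $\HH$, $\hh$ and $\II$ denote Shannon entropy, differential entropy and mutual information. Throughout, $G$ is a standard Gaussian vector of the appropriate dimension, independent of everything else. Constants $C$ may change from line to line and do not depend on time, scale or direction.

\section{\textbf{The setup}}

\subsection{\textbf{The autoregressive model}}
Let $(\xi_j)_{j\in\Z}$ be i.i.d.\ copies of a random vector $\xi$ in $\R^d$ with characteristic function $\phi$, and let
\[
X_t(x)=QX_{t-1}(x)+\xi_t,\qquad X_0(x)=x\in\R^d.
\]
The noise matrix $\Sigma$ of \cite{BCH} is absorbed into $\xi$. We fix $r\geq1$. The next two hypotheses are always in force.

\begin{hypothesis}[Schur stability]\label{hyp:schur}
The spectral radius $\rho$ of $Q$ satisfies $0<\rho<1$.
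\end{hypothesis}

\begin{hypothesis}[Moment]\label{hyp:moment}
We have $\E|\xi|^r<\infty$ and $\E\xi=0$.
\end{hypothesis}

Centering costs nothing: in general, replace $x$ by $x-(I_d-Q)^{-1}\E\xi$ in all formulas. The third hypothesis can always be arranged by restricting $Q$ to the smallest invariant subspace carrying the noise.

\begin{hypothesis}[Non-degeneracy]\label{hyp:nondeg}
The noise is not concentrated on a proper $Q$-invariant subspace.
\end{hypothesis}

We set $\e_t=\|Q^t\|$, so that $\e_t=\rho^{t+o(t)}$, and
\[
X_t=\sum_{j=0}^{t-1}Q^j\xi_j,\qquad X^{(t)}=\sum_{j\geq0}Q^j\xi_{t+j},\qquad X=X^{(0)}=X_t+Q^tX^{(t)}.
\]
Then $X_t(x)$ has the law of $Q^tx+X_t$, and $X$ has the stationary law $\mu$. For invertible $Q$ we also set
\[
A=(Q^T)^{-1},\qquad S_t=\sum_{j=1}^tQ^{-j}\xi_{-j}.
\]
The pair $(Q^{-t}X_t,Q^{-t}X)$ has the law of $(S_t,S_t+X)$.

Let $V$ be the real invariant subspace belonging to the eigenvalues of modulus $\rho$, and let $P$ be the spectral projection onto $V$. The process $PX_t(x)$ is autoregressive, with the invertible matrix $Q_V=Q|_V$, the noise $P\xi$ and the stationary law $P\mu$. We call it the \emph{dominant model}. It inherits all three hypotheses.

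\subsection{\textbf{Separation of time scales}}
We write $\W_r$ for the Wasserstein distance of order $r$ between laws, and
\[
\SW_r(Y,Z)=\Big(\int\W_r^r(\ip vY,\ip vZ)\,dv\Big)^{1/r}.
\]
Jensen's inequality and the triangle inequality give, with $c_{d,r}^r=\int|v_1|^r\,dv$,
\begin{align*}
0&\leq\W_r(X_t(x),X)-|Q^tx|\leq\W_r(X_t,X),\\
0&\leq\SW_r(X_t(x),X)-c_{d,r}|Q^tx|\leq\SW_r(X_t,X).
\end{align*}
Both upper bounds are equalities at $x=0$, and both are $O(\e_t)$. For invertible $Q$, put $\delta_t=\W_r(S_t,S_t+X)$. This sequence is non-increasing, and $\delta_t$ is the best constant such that, for all $x$ and all matrices $B$,
\[
0\leq\W_r(BX_t(x),BX)-|BQ^tx|\leq\delta_t\|BQ^t\|.
\]

\begin{definition}
The model \emph{separates time scales in $\W_r$} if $\W_r(X_t,X)=o(\e_t)$. It does so \emph{with an exponential gap} if $\W_r(X_t,X)=O(\e_t^{1+c})$ for some $c>0$. The same terms are used for $\SW_r$. For invertible $Q$, the model \emph{separates completely} if $\delta_t\to0$.
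\end{definition}

\subsection{\textbf{Dimension and resonance}}
Let $Q$ be invertible. Write $\HH_\e(Z)=\HH(\lfloor Z/\e\rfloor)$, where the integer part is taken in each coordinate. The \emph{dimension} of $\mu$ is its information dimension
\[
\dim\mu=\lim_{\e\to0}\frac{\HH_\e(X)}{\log(1/\e)}\in[0,d].
\]
The limit exists by Proposition~\ref{pr:dim}. A \emph{resonance} is a vector $u\neq0$ such that
\[
\sum_{j\geq0}\big(1-|\phi(A^ju)|^2\big)<\infty.
\]

\begin{lemma}\label{le:char}
Let $Q$ be invertible and assume Hypothesis~\ref{hyp:nondeg}. Then $|\E e^{i\ip uX}|<1$ for all $u\neq0$, and there are at most countably many resonances.
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. If $|\E e^{i\ip uX}|=1$, then almost surely $\ip u{Q^j(\xi-\xi')}\in2\pi\Z$ for all $j\geq0$. This sequence tends to zero, so it vanishes eventually. By the Cayley--Hamilton theorem and the invertibility of $Q$, it vanishes identically. Thus the centered vector $\xi$ lies in the invariant subspace $\{y:\ip u{Q^jy}=0\text{ for all }j\geq0\}$, which forces $u=0$.

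The function $\omega(u)=\|e^{i\ip u{\xi-\xi'}}-1\|_{L^2}=(2-2|\phi(u)|^2)^{1/2}$ is even, continuous and subadditive. We claim that there is $c>0$ with $\sup_{j\geq0}\omega(A^jw)\geq c$ whenever $0<|w|\leq c$. Otherwise take nonzero $w_k\to0$ with $\sup_j\omega(A^jw_k)\to0$, and let $j_k$ be the first index with $|A^{j_k}w_k|\geq1$. A limit point $w\neq0$ of $A^{j_k}w_k$ satisfies $\omega(A^{-j}w)=0$ for all $j\geq0$, contradicting the first part. Hence $\{u:\sup_j\omega(A^ju)<c/2\}$ is discrete. Every resonance is mapped into this set by a power of $A$.
\end{proof}

\begin{remark}
Under the assumptions of Lemma~\ref{le:char}, a resonance can exist only if some eigenvalue of $Q^{-1}$ is an algebraic integer. Indeed, for some value $z$ of $\xi-\xi'$ the sequence $\ip u{Q^{-j}z}/2\pi$ is not identically zero and differs from an integer sequence $(n_j)$ by an element of $\ell^2$. So $\sum n_jw^j$ is a rational function plus a function in the Hardy space $H^2$, and it has a pole at an eigenvalue of $Q$. Such a series is rational by the Pisot--Cantor theorem, and by Fatou's lemma its poles are reciprocals of algebraic integers \cite[Chapter~1]{Ber}.
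\end{remark}

A random vector has \emph{thin zeros} if the zeros of its characteristic function lie in countably many affine hyperplanes not containing the origin. This property passes to linear images and to finite independent sums. It passes from $\xi$ to $X$, because $\E e^{i\ip uX}=\prod_{j\geq0}\phi((Q^T)^ju)$ vanishes only if a factor does. Infinitely divisible vectors have thin zeros. By analyticity, so does every finite sum $\sum_k\eta_kb_k$, where $b_k\in\R^d$ and the $\eta_k$ are independent real variables with $\E e^{a|\eta_k|}<\infty$ for some $a>0$.

\section{\textbf{Main results}}

\subsection{\textbf{The Sliced Wasserstein distance}}\label{ss:sliced}

\begin{theorem}[The sliced threshold]\label{th:sliced}
Let $d\geq2$, let $Q$ be invertible, and assume Hypothesis~\ref{hyp:nondeg}.
\begin{enumerate}
\item Suppose $\E|\xi|^{r'}<\infty$ for some $r'>r$. Then the model separates time scales in $\SW_r$ with an exponential gap if and only if $\dim\mu>1$.
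\item Without this extra moment, it separates time scales in $\SW_r$ if $\dim\mu>1$, and does not if $\dim\mu<1$.
\item Suppose $\dim\mu=1$, $Q$ is similar to a multiple of an orthogonal matrix, and $\xi$ has thin zeros. Then the model separates time scales in $\SW_r$, but without an exponential gap.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{ap:sliced}. Parts (1) and (2) apply to every stable $\mathsf{AR}(p)$ model with $p\geq2$, nonzero last coefficient and non-constant innovations with the stated moments. Indeed, its companion matrix is invertible, and the direction of the noise is a cyclic vector.

\begin{example}
Let $Q=qI_2$ with $0<q\leq\frac12$, and let the coordinates of $\xi$ be independent fair signs. Then $\dim\mu=\log4/\log(1/q)$. In $\SW_r$ there is an exponential gap for $q>\frac14$, separation without a gap for $q=\frac14$, and no separation for $q<\frac14$. By Theorem~\ref{th:wass}, none of these models separates time scales in $\W_r$. The case $q=\frac12$ consists of two copies of \eqref{eq:rademacher}, up to scaling.
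\end{example}

\begin{example}
The assumption on $Q$ in part (3) cannot be dropped. Let $Q=\mathsf{diag}(\frac12,\frac14)$ and $\xi=\pm(1,1)$ with a fair sign. The first coordinate of $X$ is uniform and $X_t$ has $2^t$ atoms, so $\dim\mu=1$. For $v_1,v_2>0$, the atoms of $2^t\ip v{X_t}$ are at least $4v_1$ apart. So no subsequence of these variables is flat in the sense of Appendix~\ref{ap:flat}, and Step~2 of the proof of Theorem~\ref{th:sliced} excludes separation in $\SW_r$.
\end{example}

\subsection{\textbf{The Wasserstein distance}}\label{ss:wass}

\begin{theorem}[Complete separation]\label{th:complete}
Let $Q$ be invertible and assume Hypothesis~\ref{hyp:nondeg}. If the model separates completely, then $\dim\mu=d$ and there is no resonance. The converse holds if $\xi$ has thin zeros.
\end{theorem}

\begin{theorem}[The Wasserstein threshold]\label{th:wass}
Assume Hypothesis~\ref{hyp:nondeg}. If the dominant model separates completely, then the model separates time scales in $\W_r$.

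Suppose moreover that the eigenvalues of modulus $\rho$ are semisimple and that $\xi$ has thin zeros. Then the model separates time scales in $\W_r$ if and only if
\[
\dim P\mu=\dim V\quad\text{and the dominant model has no resonance.}
\]
Otherwise $\W_r(X_t,X)$ lies between two positive multiples of $\rho^t$.
\end{theorem}

For noise with a continuous component, no condition on the zeros is needed.

\begin{theorem}[Noise that is not purely atomic]\label{th:nonatomic}
Let $Q$ be invertible. Suppose that for every $Q$-invariant subspace $N\neq\R^d$, the image of $\xi$ in $\R^d/N$ is not purely atomic. Then the model separates completely. In particular, $\dim\mu=d$.
\end{theorem}

\noindent The three proofs are given in Appendix~\ref{ap:wass}. We do not know whether thin zeros are needed in Theorems~\ref{th:complete} and~\ref{th:wass}. When $Q_V$ has a non-trivial Jordan block, we obtain only the sufficient condition for separation in $\W_r$.

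\subsection{\textbf{Scalar innovations}}\label{ss:scalar}
In state space form, $\mathsf{AR}$ and $\mathsf{ARMA}$ models have noise $\xi=\eta b$, with a fixed vector $b$ and a real innovation $\eta$.

\begin{corollary}\label{co:arma}
Let $\xi=\eta b$. If $\eta$ is not purely atomic, then the model separates time scales in $\W_r$.
\end{corollary}

\begin{proof}
Restrict $Q$ to the span of the vectors $Q^jb$, which does not increase $\e_t$. If the restriction is nilpotent, then $X_t=X$ for $t\geq d$. Otherwise $Pb$ lies in no proper invariant subspace of $V$. So Theorem~\ref{th:nonatomic} applies to the dominant model, and Theorem~\ref{th:wass} gives the claim.
\end{proof}

For finitely supported noise on the line the criterion becomes explicit. Recall that a Pisot number is a real algebraic integer $\beta>1$ whose other conjugates have modulus less than one. This includes the integers $2,3,\dots$.

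\begin{corollary}\label{co:scalar}
In \eqref{eq:scalar}, let $\xi$ take finitely many values, and at least two. Put $\beta=1/|q|$ and $h=\lim_t\HH(X_t)/t$. The model separates time scales in $\W_r$ if and only if both of the following hold:
\begin{enumerate}
\item $h\geq\log\beta$;
\item $\beta$ is not a Pisot number, or some ratio of two differences of values of $\xi$ lies outside $\mathbb{Q}(\beta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The noise has thin zeros. The dimension formula for self-similar measures on the line, proved in \cite[Theorem~1.1]{KK} and \cite{OAI} after \cite{Hoc,Var}, states that $\dim\mu=\min\{1,h/\log\beta\}$. So (1) means $\dim\mu=1$.

A number $u\neq0$ is a resonance exactly when $\sum_j\operatorname{dist}(\beta^jy,\Z)^2<\infty$ for all $y=u(a-a')/2\pi$, where $a,a'$ are values of $\xi$. For $y\neq0$, Pisot's theorem \cite[Chapter~I]{Sal} says that convergence forces $\beta$ to be a Pisot number and $y\in\mathbb{Q}(\beta)$. Conversely, the series converges if $\beta$ is a Pisot number and $y\in\Z[\beta]$. Clearing denominators, we see that (2) means that there is no resonance. Now apply Theorem~\ref{th:wass}.
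\end{proof}

\begin{example}
For fair signs, separation fails if $|q|\leq\frac12$ or if $1/|q|$ is a Pisot number. It holds if $|q|>\frac12$ and $q$ is rational or transcendental, since then $h=\log2$ and $1/|q|$ is not an algebraic integer.
\end{example}

\begin{remark}
In Theorem~\ref{th:wass}, $o(\e_t)$ cannot be replaced by an exponential gap. Take $q=\frac23$ and a two-valued noise of entropy $\log\frac32$. This model separates time scales by Corollary~\ref{co:scalar}. But for $w=\W_1(X_t,X)$, inequality \eqref{eq:E1} below gives $\HH_w(X)\leq t\log\frac32+C$. Since $\dim\mu=1$, it follows that $w\geq q^{t+o(t)}$.
\end{remark}

\appendix

\section{\textbf{Flat sequences}}\label{ap:flat}

Let $\mathrm{BL}$ be the set of $1$-Lipschitz functions $\psi:\R^d\to\mathbb{C}$ with $|\psi|\leq1$. A sequence of random vectors $(Z_t)$ is \emph{flat} if
\[
\sup_{\psi\in\mathrm{BL}}|\E\psi(Z_t+a)-\E\psi(Z_t)|\to0\qquad\text{for every }a\in\R^d.
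\]
Flatness is preserved by surjective linear maps and by adding independent vectors. If $(Z_t)$ is flat and $f_t$ is the density of $Z_t$ plus a fixed non-degenerate Gaussian, then
\begin{equation}\label{eq:tv}
\|f_t(\cdot-a)-f_t\|_1\to0\qquad\text{locally uniformly in }a.
\end{equation}
A \emph{limit function} of $(Z_t)$ is a locally uniform limit, along a subsequence, of functions $x\mapsto\E\psi_t(x+Z_t)$ with $\psi_t\in\mathrm{BL}$. By the Arzel\`a--Ascoli theorem, $(Z_t)$ is flat if and only if all its limit functions are constant.

The \emph{spectrum} of a bounded continuous function $F$ is the support of its distributional Fourier transform. We use Wiener's theorem \cite[Theorem~9.3]{Rud} in this form: if $\lambda$ is a finite signed measure and $\int F(x+y)\lambda(dy)=0$ for all $x$, then $\int e^{i\ip uy}\lambda(dy)=0$ for all $u$ in the spectrum of $F$. A bounded function with spectrum in $\{0\}$ is constant. In particular, Gaussian smoothing is injective on bounded continuous functions.

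\begin{lemma}[Transport]\label{le:transport}
Let $Z_t\in L^r$ be independent of $U_t$, and let $U_t\to U$ in $\W_r$ with $\E U=0$.
\begin{enumerate}
\item If $(Z_t)$ is flat, then $\W_r(Z_t,Z_t+U_t)\to0$.
\item If $\W_1(Z_t,Z_t+U_t)\to0$ and $\E e^{i\ip uU}\neq1$ for all $u\neq0$, then $(Z_t)$ is flat.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At an arbitrarily small cost in $\W_r$, we may replace $U_t$ by a fixed centered vector $U$ with $|U|\leq M$, and add a small Gaussian to $Z_t$. Let $f_t$ be the resulting density of $Z_t$. For $0\leq s\leq1$ put
\[
p_s(x)=\E f_t(x-sU),\qquad w_s(x)=\E[Uf_t(x-sU)]/p_s(x).
\]
The field $w_s$ is smooth and bounded by $M$, and $\partial_sp_s+\operatorname{div}(p_sw_s)=0$. Its flow therefore carries $p_0$ to $p_1$, as in \cite{BB}. Since $\E U=0$, we have $p_sw_s=\E[U(f_t(\cdot-sU)-f_t)]$. Hence, by \eqref{eq:tv},
\[
\W_r^r(p_0,p_1)\leq\int_0^1\!\!\int|w_s|^rp_s\,dx\,ds\leq M^r\sup_{|a|\leq M}\|f_t(\cdot-a)-f_t\|_1\to0.
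\]

(2) Every limit function satisfies $F(x)=\E F(x+U)$, so its spectrum lies in $\{0\}$.
\end{proof}

For an invertible matrix $R$ with $\|R\|<1$ and an integrable vector $Z$, put
\[
D_R(Z)=\hh(Z+G)-\hh(Z+RG).
\]

\begin{lemma}[Entropy]\label{le:entropy}
If $U$ is integrable and independent of $Z$, then $0\leq D_R(Z+U)\leq D_R(Z)\leq D_R(0)$. A sequence $(Z_t)$ of integrable vectors is flat if and only if $D_R(Z_t)\to0$.
\end{lemma}

\begin{proof}
Let $G_1$ be an independent centered Gaussian with covariance $I_d-RR^T$. Then $D_R(Z)=\II(G_1;Z+RG+G_1)$, and the inequalities follow from data processing.

Suppose $D_R(Z_t)\to0$, and let $F$ be a limit function. By Pinsker's inequality, $y\mapsto\E F(y+RG)$ is constant almost everywhere for the law of $G_1$. Hence it is constant, and so is $F$.

Conversely, let $(Z_t)$ be flat and let $f_t$ be the density of $Z_t+RG$. Let $K_t(a)$ be the relative entropy of $f_t(\cdot-a)$ with respect to $f_t$, so that $D_R(Z_t)\leq\E K_t(G_1)$. The ratio $f_t(\cdot-a)/f_t$ tends to $1$ in $L^1(f_t)$ by \eqref{eq:tv}. By data processing, its second moment is at most $e^{|R^{-1}a|^2}$. Thus $K_t(a)\to0$. Since $K_t(a)\leq|R^{-1}a|^2/2$, dominated convergence applies.
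\end{proof}

Now let $Z_t=\zeta_1+\dots+\zeta_t$ have independent steps. A \emph{harmonic sequence} is a uniformly bounded and uniformly Lipschitz sequence $(F_n)_{n\geq0}$ with $F_{n-1}(x)=\E F_n(x+\zeta_n)$. By a diagonal argument, every limit function is the first term of a harmonic sequence. Conversely $F_0(x)=\E F_t(x+Z_t)$ for all $t$. So \emph{$(Z_t)$ is flat if and only if $F_0$ is constant for every harmonic sequence.}

By martingale convergence and equicontinuity, the limits
\[
\Phi_n(x)=\lim_{t\to\infty}F_t(x+Z_t-Z_n)
\]
exist almost surely, locally uniformly in $x$. The random function $\Phi_n$ is independent of $\zeta_1,\dots,\zeta_n$, and
\begin{equation}\label{eq:Phi}
\E\Phi_n(x)=F_n(x),\qquad\Phi_0(x)=\Phi_n(x+Z_n).
\end{equation}

The next proposition is what allows us to pass from the stationary law back to the law at time $t$.

\begin{proposition}[Deconvolution]\label{pr:deconv}
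Let $\zeta_0,\zeta_1,\dots$ be independent vectors in $\R^d$ with thin zeros and characteristic functions $\phi_j$. Suppose that $\prod_{j>n}|\phi_j(u)|=0$ for all $n$ and all $u\neq0$. If $(\zeta_0+\dots+\zeta_t)_t$ is flat, then $(\zeta_n+\dots+\zeta_t)_t$ is flat for every $n$.
\end{proposition}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. It suffices to treat $n=1$ and iterate. Suppose that $(F_n)$ is harmonic for $Z_t=\zeta_1+\dots+\zeta_t$ and that $F_0$ is not constant.

\emph{Step 1: reduction to one hyperplane.} The function $\E F_0(x+\zeta_0)=\E F_t(x+\zeta_0+Z_t)$ is constant by flatness. Subtract this constant from all $F_n$. The spectrum of $F_0$ is then a non-empty closed subset of $\{\phi_0=0\}$. By Baire's theorem, some open ball meets it in a non-empty subset of one hyperplane $\{u:\ip ue=1\}$.

Convolve all $F_n$ with a Schwartz function whose Fourier transform is supported in this ball and is nonzero at a point of the spectrum. Now $F_0\neq0$ has compact spectrum in the hyperplane. Its Fourier transform has finite order, so it is annihilated by a power of $\ip ue-1$. Thus $s\mapsto e^{-is}F_0(x+se)$ is a polynomial. Being bounded, it is constant.

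Replace each $F_n$ by a locally uniform limit of $\frac1{2T}\int_{-T}^Te^{-is}F_n(\cdot+se)\,ds$ along one sequence $T\to\infty$. This leaves $F_0$ unchanged and gives a harmonic sequence with
\[
F_n(x+se)=e^{is}F_n(x)\qquad\text{for all }n,\ x,\ s.
\]

\emph{Step 2: the limit is a character.} Fix $z\in\R^d$. The function $x\mapsto F_t(x+z)\overline{F_t(x)}$ depends only on the projection of $x$ onto $e^\perp$. The projected steps satisfy the assumptions in dimension $d-1$, so the projection of $(Z_t-Z_n)_t$ is flat for every $n$. Hence $\E[\Phi_n(x+z)\overline{\Phi_n(x)}]$ does not depend on $x$.

By \eqref{eq:Phi}, the conditional expectation of $\Phi_0(x+z)\overline{\Phi_0(x)}$ given $\zeta_1,\dots,\zeta_n$ is therefore a constant $c(z)$, independent of $x$ and $n$. Letting $n\to\infty$ and using continuity, we obtain almost surely
\[
\Phi_0(x+z)\overline{\Phi_0(x)}=c(z)\qquad\text{for all }x,z.
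\]
Here $c(0)>0$ because $F_0\neq0$. It follows that $c(z)/c(0)$ is a continuous character $e^{i\ip uz}$, and that $\Phi_0(x+z)=e^{i\ip uz}\Phi_0(x)$. The vector $u$ is deterministic and $\ip ue=1$, so $u\neq0$.

By \eqref{eq:Phi}, $\Phi_0(x)=e^{i\ip u{Z_n}}\Phi_n(x)$. Taking expectations gives
\[
|F_0(x)|\leq\sup_t\|F_t\|_\infty\prod_{j=1}^n|\phi_j(u)|\longrightarrow0.
\]
This contradicts $F_0\neq0$.
\end{proof}

\section{\textbf{The dimension of the stationary law}}\label{ap:dim}

In this appendix $Q$ is invertible. We use the following standard estimates for integrable vectors:
\begin{align}
|\HH_\e(Z)-\HH_\e(Z')|&\leq C+d\log\big(1+\W_1(Z,Z')/\e\big),\label{eq:E1}\\
\HH_\e(BZ)&\leq\HH_\e(Z)+C\qquad\text{for bounded }\|B\|,\label{eq:E2}\\
\HH_\e(Z)&=\II(Z;Z+\e G)+O(1)=\hh(Z+\e G)+d\log(1/\e)+O(1).\label{eq:E3}
\end{align}
They follow from the chain rule and the bound $\HH(N)\leq C+d\log(1+\E|N|)$ for $\Z^d$-valued $N$; see \cite{WV} for the link between dimension and Gaussian channels. Similarly, if $U$ is independent of $Z$, $\E|U|\leq C\e$ and $\delta\leq\e$, then
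\begin{equation}\label{eq:E4}
\HH_\delta(Z+U)\geq\HH_\e(Z)+\HH_\delta(U)-C.
\end{equation}
To see this, adjoin $\lfloor Z/\e\rfloor$ to $\lfloor(Z+U)/\delta\rfloor$ at bounded cost in entropy, apply the chain rule, and condition on $Z$.

Let $\chi_1<\dots<\chi_m$ be the distinct values of $\log(1/|q|)$ over the eigenvalues $q$ of $Q$. Let $\Pi_i$ be the spectral projection for the eigenvalues with $\log(1/|q|)\leq\chi_i$. With the convention $\chi_{m+1}^{-1}=0$, put
\[
I_i=\II(\xi_0;\Pi_iX),\qquad\gamma=\sum_{i=1}^m(\chi_i^{-1}-\chi_{i+1}^{-1})I_i.
\]
The identity $\dim\mu=\gamma$ is a formula of Ledrappier--Young type, known for finitely supported noise \cite{FH,Fen}. We need it for arbitrary noise, together with an exponential estimate.

\begin{proposition}\label{pr:dim}
The limit $\dim\mu$ exists and equals $\gamma$. For every $0<s<\gamma$ there is $c>0$ such that, for all small $\e$, some event $T$ satisfies
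\begin{equation}\label{eq:frostman}
\PP(T^c)\leq\e^c,\qquad\sup_x\PP\big(T\cap\{|X-x|\leq\e\}\big)\leq\e^s.
\end{equation}
Moreover, the lower Hausdorff dimension of $\mu$ is at least $\gamma$.
\end{proposition}

\begin{proof}
\emph{Step 1: a large deviation bound.} Let $g$ be bounded and Lipschitz, and let $\kappa>0$. We claim that for some $c>0$ and all large $n$,
\begin{equation}\label{eq:ld}
\PP\Big(\frac1n\sum_{j<n}g(\xi_j,X^{(j)})\leq\E g(\xi_0,X)-\kappa\Big)\leq e^{-cn}.
\end{equation}
Choose $\theta<1$ with $\|Q^i\|\leq C\theta^{2i}$, and a large integer $k$. Call $j$ bad if $|\xi_{j+i}|>\theta^{-i}$ for some $i\geq k$. If $j$ is not bad, then $X^{(j)}$ is within $C\theta^k$ of $\sum_{i<k}Q^i\xi_{j+i}$.

Outside an event of probability $C\theta^n$, the number of bad $j<n$ is at most $\sum_{l<2n}N_l$, where $N_l=\#\{i\geq k:|\xi_l|>\theta^{-i}\}$. By Markov's inequality, the i.i.d.\ variables $N_l$ have geometric tails and mean $O(\theta^k)$. Cram\'er's bound therefore controls the bad indices. The truncated summands are bounded and $k$-dependent, so Hoeffding's inequality applies on each residue class modulo $k$. This proves \eqref{eq:ld}.

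\emph{Step 2: proof of \eqref{eq:frostman}.} Put $L=\log(1/\e)$. For small $\kappa>0$, let $J_i$ be the set of integers between $(\chi_{i+1}^{-1}+\kappa)L$ and $(\chi_i^{-1}-\kappa)L$. Uniformly in $j\in J_i$,
\begin{equation}\label{eq:windows}
\e\|Q^{-j}\Pi_i\|\quad\text{and}\quad\e^{-1}\|Q^j(I_d-\Pi_i)\|\quad\text{are exponentially small in }L.
\end{equation}
By the Donsker--Varadhan formula, $I_i$ is the supremum of $\E g_i(\xi_0,\Pi_iX)$ over bounded Lipschitz functions $g_i$ such that $\E e^{g_i(\xi_0,y)}=1$ for every $y$. The normalization is obtained by subtracting $\log\E e^{g_i(\xi_0,y)}$ and using Jensen's inequality.

Fix $s<s'<\gamma$. Choose $\kappa$ and the $g_i$ so that $\sum_i(\chi_i^{-1}-\chi_{i+1}^{-1}-2\kappa)\E g_i(\xi_0,\Pi_iX)>s'$, and let
\[
T=\Big\{\sum_i\sum_{j\in J_i}g_i(\xi_j,\Pi_iX^{(j)})\geq s'L\Big\}.
\]
Then $\PP(T^c)\leq\e^c$ by \eqref{eq:ld} and stationarity.

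Fix $x$, and for $j\in J_i$ put $y_j=\Pi_iQ^{-j}(x-X_j)$. This vector depends only on $\xi_0,\dots,\xi_{j-1}$. Successive conditioning shows that $M=\exp\sum_i\sum_{j\in J_i}g_i(\xi_j,y_j)$ has mean $1$. We also have $y_j-\Pi_iX^{(j)}=\Pi_iQ^{-j}(x-X)$. So \eqref{eq:windows} gives $M\geq e^{s'L-1}$ on $T\cap\{|X-x|\leq\e\}$, and Markov's inequality proves \eqref{eq:frostman}.

By \eqref{eq:frostman}, for a suitable $C$, the grid cubes of side $\e$ with $\mu$-measure above $C\e^s$ have total measure at most $2\e^c$. This gives $\liminf\HH_\e(X)/L\geq\gamma$. The Borel--Cantelli lemma along $\e=2^{-n}$ gives the bound on the Hausdorff dimension. In particular $\gamma\leq d$, and all $I_i$ are finite.

\emph{Step 3: the upper bound.} Take $n=\lceil(\chi_1^{-1}+\kappa)L\rceil$. By \eqref{eq:E3} and the chain rule,
\[
\HH_\e(X)=\sum_{j<n}\II(\xi_0;Q^jX+\e G)+O(1).
\]
Every term is at most $I_m$, and only $O(\kappa L)$ indices lie outside the sets $J_i$. For $j\in J_i$, revealing $\Pi_iX$ bounds the term by $I_i+\II(X;BX+G)$, where $B=\e^{-1}Q^j(I_d-\Pi_i)$. If $N$ is a nearest point of $\Z^d$ to $BX$, then
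\[
\II(X;BX+G)\leq\HH(N)+\tfrac12\E|BX-N|^2.
\]
This tends to zero by \eqref{eq:windows}. Letting $\kappa\to0$ gives $\limsup\HH_\e(X)/L\leq\gamma$.
\end{proof}

\begin{lemma}[Full dimension]\label{le:full}
Assume Hypothesis~\ref{hyp:nondeg}.
\begin{enumerate}
\item We have $\dim\mu=d$ if and only if $(S_t+X)$ is flat.
\item If $\inf_{j\geq0}\II(\xi_j;X+Q^jG)=0$, then $\dim\mu=d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Both properties are invariant under linear changes of coordinates, so we may assume $\|Q\|<1$. By Lemma~\ref{le:entropy}, the numbers
\[
D_Q(S_t+X)=\hh(X+Q^tG)-\hh(X+Q^{t+1}G)
\]
are non-negative and non-increasing. Hence they tend to zero if and only if $\hh(X+Q^tG)=o(t)$. Comparing covariances gives
\[
\hh(X+\|Q^{-1}\|^{-t}G)\leq\hh(X+Q^tG)\leq\hh(X+\|Q\|^tG).
\]
By \eqref{eq:E3}, the condition $\hh(X+Q^tG)=o(t)$ is thus equivalent to $\dim\mu=d$. Lemma~\ref{le:entropy} finishes the proof.

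(2) The numbers $a_j=\II(\xi_j;X+Q^jG)=\II(\xi_0;S_j+X+G)$ are non-increasing, so they tend to zero. Fix $k\geq0$ and put $Y_t=S_t+X-Q^k\xi_k+Q^kG$. Then
\[
\II(\xi_k;Y_t+Q^k\xi_k)=a_{t+k}\to0.
\]
By Pinsker's inequality, the total variation distance between the laws of $Y_t+Q^ky$ and $Y_t+Q^ky'$ tends to zero on average over independent samples $y,y'$ of the noise. The same holds after adding $Q^k\xi_k$ to $Y_t$.

Let $F$ be a limit function of $(S_t+X)$. It follows that $x\mapsto\E F(x+Q^kG)$, and hence $F$, has the period $Q^k(y-y')$ for almost all $y,y'$. As $k$ is arbitrary, $F(x)=\E F(x+X-X')$, where $X'$ is an independent copy of $X$. By Lemma~\ref{le:char}, the spectrum of $F$ lies in $\{0\}$. So $(S_t+X)$ is flat, and (1) applies.
\end{proof}

\section{\textbf{Proofs}}

\subsection{\textbf{Proofs of Subsection~\ref{ss:sliced}}}\label{ap:sliced}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sliced}}]
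\emph{Step 1: dimension above one is sufficient.} Fix $1<s<\dim\mu$ and write $\e=\e_t$. Choose $\kappa>0$ smaller than the constant $c$ in \eqref{eq:frostman} and such that $s-1-2d\kappa>0$. Put $R=\e^{-\kappa}$ and $M=R/\e$.

Let $\lambda$ be the law of $X_t/\e$ restricted to the event $T\cap\{|X_t|\leq R,\ |X^{(t)}|\leq R\}$. On this event $|X-X_t|\leq R\e$. Hence $\lambda$ is supported in the ball of radius $M$, has mass at least $1-C\e^\kappa$, and satisfies
\[
\sup_x\lambda(B(x,1))\leq C\e^{s-d\kappa}.
\]
Integrating against a Gaussian shows that the integral of $|\widehat\lambda|^2$ over any unit ball is at most $C\iint e^{-|x-y|^2/4}\lambda(dx)\lambda(dy)$. Therefore
\begin{equation}\label{eq:energy}
\int|\widehat\lambda(u)|^2(1+|u|)^{-d-1}\,du\leq C\e^{s-d\kappa}.
\end{equation}

Let $Y$ be a centered vector with a fixed law, independent of $X_t$, with $\E|Y|^{r'}<\infty$ for some $r'>r$. Put $\theta=\min\{1,r'-1\}$. For a unit vector $v$, let
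\[
k(y)=\PP\big(\ip v{Q^tY}\leq\e y\big)-\mathbf 1_{\{y\geq0\}}.
\]
Then $\int k=0$. Uniformly in $t$ and $v$, we have $\int(1+|y|^\theta)|k(y)|\,dy\leq C$ and $|\widehat k(\omega)|\leq C(1+|\omega|)^{-1}$. Let $\nu_v$ be the law of $\ip v{X_t}/\e$, and let $\lambda_v\leq\nu_v$ be the projection of $\lambda$. The formula for $\W_1$ in terms of distribution functions gives
\[
\e^{-1}\W_1\big(\ip v{X_t},\ip v{X_t+Q^tY}\big)=\|\nu_v*k\|_1\leq\|\lambda_v*k\|_1+C\e^\kappa.
\]

Take a Schwartz function $g$ with $\widehat g=1$ on $[-1,1]$, and put $g_R=R^{-1}g(\cdot/R)$ and $k_0=k-k*g_R$. Since $\int k=0$, we have $\|k*g_R\|_1\leq CR^{-\theta}$. The integral of $|\lambda_v*k|$ outside $[-2M,2M]$ is at most $CM^{-\theta}$. Thus, by the Cauchy--Schwarz inequality,
\[
\|\lambda_v*k\|_1\leq CR^{-\theta}+2M^{1/2}\|\lambda_v*k_0\|_2.
\]
The transform $\widehat{k_0}$ vanishes on $[-1/R,1/R]$. Plancherel's theorem, polar coordinates and \eqref{eq:energy} give
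\[
\int\|\lambda_v*k_0\|_2^2\,dv\leq C\int_{|u|\geq1/R}\frac{|\widehat\lambda(u)|^2}{(1+|u|)^2|u|^{d-1}}\,du\leq CR^{d-1}\e^{s-d\kappa}.
\]
As $MR^{d-1}\e^{s-d\kappa}=\e^{s-1-2d\kappa}$, we obtain $\SW_1(X_t,X_t+Q^tY)\leq C\e^{1+c_1}$ for some $c_1>0$.

On the line the monotone coupling is optimal for all orders, and in each direction the $\W_{r'}$-distance is at most $C\e$. H\"older's and Jensen's inequalities therefore give, for some $c_2>0$,
\[
\SW_r(X_t,X_t+Q^tY)\leq C\e^{1+c_2}.
\]
Taking $Y=X^{(t)}$ proves sufficiency in (1). Under Hypothesis~\ref{hyp:moment} alone, approximate $X^{(t)}$ in $L^r$ by a bounded centered $Y$. This gives $\SW_r(X_t,X)=o(\e_t)$, as claimed in (2).

\emph{Step 2: separation forces dimension at least one.} Suppose $\SW_1(X_t,X)=o(\e_t)$. We show that
\begin{equation}\label{eq:projections}
\int\HH_\e(\ip vX)\,dv=(1+o(1))\log(1/\e).
\end{equation}
By \eqref{eq:E2} this implies $\dim\mu\geq1$, which completes (2).

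Choose $t=t(n)$ such that $2^n\e_t$ stays between two positive constants. Every subsequence has a further subsequence along which $2^nQ^t\to B\neq0$ and $2^n\W_1(\ip v{X_t},\ip vX)\to0$ for almost every $v$. For almost every $v$ we also have $B^Tv\neq0$. By Lemmas~\ref{le:char} and~\ref{le:transport}(2), applied with $U=\ip v{BX}$, the variables $2^n\ip v{X_t}$ form a flat sequence along this subsequence. So do the variables $2^n\ip vX$.

Lemma~\ref{le:entropy} and bounded convergence now give $\int D_{1/2}(2^n\ip vX)\,dv\to0$ along the full sequence. Finally, by \eqref{eq:E3},
\[
\sum_{n<N}D_{1/2}(2^n\ip vX)=N\log2-\HH_{2^{-N}}(\ip vX)+O(1).
\]
This proves \eqref{eq:projections}.

\emph{Step 3: an exponential gap excludes dimension one.} Suppose $\SW_1(X_t,X)=O(\e_t^{1+c})$ and $\dim\mu=1$. We show that a whole block of noise variables can be deleted from $X$ with almost no loss of entropy, and that this forces $\dim\mu=d$.

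Put $t'=\lfloor(1+c/2)t\rfloor$, so that $\SW_1(X_t,X)\leq\e_{t'}$ for large $t$. By \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:projections},
\begin{equation}\label{eq:excess}
\HH_{\e_{t'}}(X_t)\geq\log(1/\e_{t'})-o(t).
\end{equation}
For every set $J$ of non-negative indices, independence and \eqref{eq:E3} give
\begin{equation}\label{eq:delete}
\sum_{j\in J}\II(\xi_j;X+\delta G)\leq\II\big((\xi_j)_{j\in J};X+\delta G\big)\leq\HH_\delta(X)-\HH_\delta\Big(X-\sum_{j\in J}Q^j\xi_j\Big)+C.
\end{equation}

First take $\delta=\e_{t'}$ and $J=\{j\geq t\}$. The right side of \eqref{eq:delete} is at most $o(t)$, by \eqref{eq:excess} and $\dim\mu=1$. Uniformly in $t\leq j\leq(t+t')/2$ we have $\delta\|Q_V^{-j}\|\to0$. So, with $G_V$ standard Gaussian on $V$, the vector $PX+Q_V^jG_V$ can be obtained from $X+\delta G$ by applying $P$ and adding independent Gaussian noise. Consequently
\[
\sum_{t\leq j\leq(t+t')/2}\II(P\xi_j;PX+Q_V^jG_V)=o(t).
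\]
Lemma~\ref{le:full}(2), applied to the dominant model, yields $\dim P\mu=\dim V\geq1$.

Next take $\delta=e^{-Kt}$, with $K$ so large that $\delta\leq\e_{t'}$ and $\delta\|Q^{-j}\|\leq1$ for all $j\leq t'$. Since $\|Q_V^{-t'}\|=e^{o(t)}/\e_{t'}$, inequality \eqref{eq:E2} and the bound $\dim P\mu\geq1$ give
\[
\HH_\delta(Q^{t'}X)\geq\HH_{\delta\|Q_V^{-t'}\|}(PX)-C\geq\log(\e_{t'}/\delta)-o(t).
\]
Together with \eqref{eq:E4} and \eqref{eq:excess}, this shows that
\[
\HH_\delta\big(X_t+Q^{t'}X^{(t')}\big)\geq\log(1/\delta)-o(t)\geq\HH_\delta(X)-o(t).
\]
Apply \eqref{eq:delete} with $J=\{t\leq j<t'\}$. By data processing we obtain $\sum_{j\in J}\II(\xi_j;X+Q^jG)=o(t)$. Lemma~\ref{le:full}(2) gives $\dim\mu=d\geq2$, a contradiction. With Step~2, this proves necessity in (1) and the absence of a gap in (3).

\emph{Step 4: separation in part (3).} A linear change of coordinates alters $\SW_r$ by bounded factors. So we may assume $Q=\rho O$ with $O$ orthogonal, and then $\SW_r(X_t,X)=\rho^t\SW_r(S_t,S_t+X)$.

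By Proposition~\ref{pr:dim}, $\mu$ has lower Hausdorff dimension at least $1$. Marstrand's theorem for measures \cite{HT} states that almost every projection of such a measure to a line has lower Hausdorff dimension $1$. By Fatou's lemma, \eqref{eq:projections} holds. Rotation invariance of $dv$ and \eqref{eq:E3} now give
\[
\sum_{k<t}\int D_\rho(\ip v{S_k+X})\,dv=\int\big[\hh(\ip vX+G)-\hh(\ip vX+\rho^tG)\big]\,dv=o(t).
\]
For each $v$ the integrand on the left is non-increasing in $k$. Hence it tends to zero for almost every $v$, and $(\ip v{S_t+X})_t$ is flat by Lemma~\ref{le:entropy}.

By Lemma~\ref{le:char} and $d\geq2$, almost every line $\R v$ contains no resonance. Proposition~\ref{pr:deconv}, with $\zeta_0=\ip vX$ and $\zeta_j=\ip v{Q^{-j}\xi_{-j}}$, shows that $(\ip v{S_t})_t$ is flat for almost every $v$. Lemma~\ref{le:transport}(1) and bounded convergence give $\SW_r(S_t,S_t+X)\to0$.
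\end{proof}

\subsection{\textbf{Proofs of Subsection~\ref{ss:wass}}}\label{ap:wass}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:complete}}]
By Lemmas~\ref{le:char} and~\ref{le:transport}, the model separates completely if and only if $(S_t)$ is flat.

If $(S_t)$ is flat, then so is $(S_t+X)$, and $\dim\mu=d$ by Lemma~\ref{le:full}(1). Flatness also gives
\[
|\E e^{i\ip u{S_t}}|=\prod_{j=1}^t|\phi(A^ju)|\longrightarrow0\qquad\text{for all }u\neq0.
\]
If $u$ were a resonance, this would fail for $A^nu$ with $n$ large.

Conversely, let $\dim\mu=d$, so that $(S_t+X)$ is flat. If there is no resonance, then $\prod_{j>n}|\phi(A^ju)|=0$ for all $n$ and all $u\neq0$. If $\xi$ has thin zeros, Proposition~\ref{pr:deconv} applies with $\zeta_0=X$ and $\zeta_j=Q^{-j}\xi_{-j}$. It shows that $(S_t)$ is flat.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:wass}}]
Let $\delta_k^V=\W_r(Q_V^{-k}PX_k,Q_V^{-k}PX)$. For $t\geq k$, couple the first $t-k$ summands of $X_t$ and $X$ identically. This gives
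\[
\W_r(X_t,X)\leq\W_r(Q^{t-k}X_k,Q^{t-k}X)\leq\e_t\delta_k^V+C\|Q^{t-k}(I_d-P)\|.
\]
For fixed $k$ the last term is $o(\e_t)$. Hence $\limsup_t\W_r(X_t,X)/\e_t\leq\inf_k\delta_k^V$, which proves the first assertion.

If the eigenvalues of modulus $\rho$ are semisimple, then $\e_t\leq C\rho^t$ and $\|Q_V^{-t}\|\leq C\rho^{-t}$. Therefore $\delta_t^V\leq C\rho^{-t}\W_r(X_t,X)$. Since $\delta_t^V$ is non-increasing, there are two cases. Either the dominant model separates completely, or $\W_r(X_t,X)$ is of exact order $\rho^t$. Theorem~\ref{th:complete}, applied to the dominant model, decides between them.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:nonatomic}}]
We show by induction on $d$ that $(S_t)$ is flat. Lemma~\ref{le:transport}(1) and Theorem~\ref{th:complete} then give the claims. The argument pairs nearby values of the noise, as in Mineka's coupling \cite{Min}, and collects these pairs over all scales, in the spirit of the variance summation used in \cite{KK}.

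Consider harmonic sequences for the steps $\zeta_t=Q^{-t}\xi_{-t}$. Let $\Lambda$ be the closed group of vectors that are periods of every term of every harmonic sequence. If $(F_n)$ is harmonic, then $F_n'(x)=F_{n-1}(Qx)$ for $n\geq1$ extends to a harmonic sequence. Hence $Q\Lambda\subset\Lambda$.

We claim that $\Lambda\neq\{0\}$. Let $\alpha>0$ be the mass of the non-atomic part of the law of $\xi$. Partition $\R^d$ into small cubes, and obtain $\xi'$ by resampling $\xi$ from its conditional law in the cube containing it. Then $\xi'$ has the law of $\xi$, and $\PP(\xi'\neq\xi)\geq\alpha$. On this event, let $\tau$ be the first $t\geq0$ with $|Q^{-t}(\xi'-\xi)|\geq1$.

Given $n$, choose the cubes so small that always $\tau>n$. Then $|Q^{-\tau}(\xi'-\xi)|\leq\|Q^{-1}\|$. Next choose $n'$ with $\PP(n<\tau\leq n')\geq\alpha/2$, and use independent copies of this coupling at all times $n<t\leq n'$. Repeat with $n'$ in place of $n$. We obtain independent pairs $(\zeta_t,\zeta_t')$ with equal marginals, whose differences $\Delta_t=\zeta_t'-\zeta_t$ satisfy
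\[
\sum_t\PP\big(1\leq|\Delta_t|\leq\|Q^{-1}\|\big)=\infty.
\]
By compactness, there is $y\neq0$ with $\sum_t\PP(|\Delta_t-y|<\kappa)=\infty$ for every $\kappa>0$. By the Borel--Cantelli lemma, $y$ is almost surely a limit point of $(\Delta_t)$.

Let $(F_n)$ be harmonic and fix $x$. The bounded martingale $F_t(x+S_t)$ has square summable increments in $L^2$. Since $(S_{t-1},\zeta_t')$ has the law of $(S_{t-1},\zeta_t)$, it follows that
\[
\sum_t\E\big|F_t(x+S_t+\Delta_t)-F_{t-1}(x+S_{t-1})\big|^2<\infty.
\]
Thus $F_t(x+S_t+\Delta_t)\to\Phi_0(x)$ almost surely. Along a subsequence with $\Delta_t\to y$, the same quantity tends to $\Phi_0(x+y)$. So $\Phi_0$ has period $y$, and by \eqref{eq:Phi} so does every $F_n$. This proves the claim.

The group $\Lambda$ contains the nonzero vectors $Q^ky\to0$, so it is not discrete. Its identity component $N$ is therefore a nonzero $Q$-invariant subspace. Every harmonic sequence descends to a harmonic sequence for the model on $\R^d/N$. This quotient is either a point or satisfies the hypothesis of the theorem in a lower dimension. By induction $F_0$ is constant, and so $(S_t)$ is flat.
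\end{proof}

\end{document}
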